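\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\pref}{\pi_{\mathrm{ref}}}
\newcommand{\Pmon}{\Pi_{\mathrm{mon}}}
\newcommand{\Psep}{\Pi_{\mathrm{sep}}}

\title{Tractable Policy Learning for Continuous Treatments:\\ A Classification of Shape Restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which shape-restricted policies for a continuous treatment can be learned in polynomial time. The classification covers every finite system of sign and zero restrictions on partial derivatives that includes monotonicity. There are only two outcomes. If the policy is nonparametric in at most one covariate, or if its nonparametric part enters additively and faces only first-order restrictions, then a polynomial-time learner has welfare regret polynomially small in the sample size $n$. For every other system, under the exponential time hypothesis, the best such regret is only polylogarithmically small. The hard cases include separability, supermodularity and diminishing increments, even in a randomized experiment with two covariates. For monotone policies, one minimum cut attains the minimax rate up to logarithms without knowledge of the dose-response smoothness $r$. For separable monotone policies, we find the exact trade-off between data and computation: under the gap version of the hypothesis, the best regret in time $2^{O(\kappa)}$ has order $n^{-r/(2r+2)}+\kappa^{-\min(r,2)}$.
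\end{abstract}

\section{Introduction}

Policy learning selects a treatment rule from a prescribed class, and the class carries much of the economics. Fairness may require a transfer to increase with need. A legislature may want each further increase to be smaller than the last. An agency may want a formula that adds up separate allowances. Such requirements restrict the signs of derivatives of the policy and leave the class infinite-dimensional.

For binary treatments, \citet{kitagawa2018} and \citet{athey2021} bound the welfare regret over classes of finite VC dimension, and \citet{mbakop2021} reach infinite-dimensional classes through sieves. \citet{ai2024} develop the sieve approach for continuous treatments. They list monotonicity, convexity, supermodularity and separability as the restrictions of interest, and they assign job training durations with a separable monotone rule. Their oracle inequality gives a regret that decreases as a power of the sample size. \citet{ai2026} take the sieve approach to nonlinear welfare criteria.

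The guarantee in \citet{ai2024} concerns the global maximizer of a nonconcave criterion whose dimension grows with the sample. It leaves open whether any feasible algorithm delivers that regret. The question is not settled by observing that one particular criterion is hard to maximize exactly. A policymaker needs only a nearly optimal rule, and may use any estimator or sieve to find it.

This paper answers the question for all finite systems of derivative restrictions that include monotonicity. Theorem~\ref{thm:main} gives a condition that can be read from the list of restrictions. When it holds, a polynomial rate is attainable in polynomial time. When it fails, a logarithmic rate is attainable and, under a standard complexity assumption, nothing beyond a power of the logarithm is. With two or more covariates, monotonicity alone is tractable, while adding any one of the other three restrictions named above makes the problem hard. A restriction that shrinks the class, and so helps statistically, can thus make the attainable regret exponentially worse.

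Two further results give sharp rates for the leading class on each side. Theorem~\ref{thm:mon} shows that monotone policies can be learned at the minimax rate, up to logarithms, with no bandwidth to select. Theorem~\ref{thm:sep} determines, up to constants, the best regret for separable monotone policies as a function of both sample size and running time. In polynomial time it is $(\log n)^{-\min(r,2)}$, against $n^{-r/(2r+2)}$ with unlimited computation.

Section~\ref{sec:setup} describes the model. Section~\ref{sec:main} presents the algorithms and the classification. Section~\ref{sec:sep} treats separable policies. All proofs are in the appendices.

\section{Setup and Notation}\label{sec:setup}

\subsection{Population model}

We observe $n$ independent copies of $(Y,T,X)$, with covariates $X\in[0,1]^d$, treatment $T\in[-1,2]$ and outcome $Y=Y(T)$. A policy is a measurable map $\pi:[0,1]^d\to[0,1]$, so that assigned doses are interior to the observed range. Write $m(t,x)\equiv\E[Y(t)|X=x]$, $W(\pi)\equiv\E[m(\pi(X),X)]$ and $W^*(\Pi)\equiv\sup_{\pi\in\Pi}W(\pi)$.

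\begin{assumption}[Data]\label{ass:data}
Fix $r>0$, $\underline f\in(0,1/3]$ and $\bar f\ge1$.
\begin{enumerate}[label=(\arabic*),noitemsep]
\item $T\perp\{Y(t)\}_t\mid X$ and $|Y(t)|\le1$. The propensity density $f(t|x)\ge\underline f$ is known.
\item For every $x$, $m(\cdot,x)$ has H\"older norm of order $r$ at most one.
\item $X$ has a density $f_X\le\bar f$.
\end{enumerate}
\end{assumption}

The H\"older norm bounds the derivatives up to order $\lceil r\rceil-1$ and the H\"older constant of the last of them. No smoothness in $x$ is required. Constants, including those in $\lesssim$, may depend on $d,r,\underline f,\bar f$ and the policy class.

\subsection{Shape restrictions}

A \emph{shape restriction} is a pair $\cA=(\cA_+,\cA_-)$ of finite sets of nonzero multi-indices. It defines
\[
\Pi(\cA)\equiv\{\pi:\ \partial^\alpha\pi\ge0\text{ for }\alpha\in\cA_+,\quad \partial^\alpha\pi\le0\text{ for }\alpha\in\cA_-\}.
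\]
Policies need not be differentiable. The statement $\partial^\alpha\pi\ge0$ means that every tensor-product divided difference of $\pi$, with $\alpha_p+1$ distinct nodes in coordinate $p$, is nonnegative. We assume that $\cA_+$ contains the unit vectors $e_1,\dots,e_d$, so that policies are monotone. Decreasing policies are covered by reversing covariates.

We call $\alpha$ \emph{restricted} if $\alpha\in\cA_+\cup\cA_-$, an \emph{equality} if $\alpha\in\cA_+\cap\cA_-$, and \emph{mixed} if it has at least two nonzero entries. An equality $ae_p$ makes the policy a polynomial in $x_p$. The remaining covariates form the nonparametric set
\[
\cF\equiv\{p:\text{ no multiple of }e_p\text{ is an equality}\}.
\]

\begin{definition}
The shape restriction $\cA$ is \emph{simple} if one of the following holds.
\begin{enumerate}[label=(S\arabic*),noitemsep]
\item $|\cF|\le1$.
\item Every restricted multi-index supported in $\cF$ has order one, and for all $p\in\cF$ and $q\notin\cF$, the multi-index $e_q+ae_p$ is an equality for some $a\ge0$.
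\end{enumerate}
\end{definition}

Under (S2), a policy is a polynomial plus a function of $x_\cF$, and that function enters only first-order restrictions.

\begin{example}
The following classes of monotone policies are simple: the class $\Pmon$ of all monotone policies; any class with $d=1$; partially linear policies $g(x_1,x_2)+\beta x_3$; and varying-coefficient policies $g(x_1)+b(x_1)x_2$.
\end{example}

\begin{example}
For $d\ge2$, the following classes of monotone policies are not simple: the separable class $\Psep$ of policies $\sum_ph_p(x_p)$; supermodular policies; policies concave in $x_1$; and policies $g(x_1,x_2)+b(x_1)x_3$.
\end{example}

\subsection{Learners and running time}

A \emph{learner} for $\Pi$ is a randomized algorithm that reads the sample and returns a policy $\hat\pi\in\Pi$. Membership in $\Pi$ is required because the class describes what the policymaker is permitted to do. The running time bounds both the construction of $\hat\pi$ and its evaluation at a point. Learners may read digits of the data and compare covariate values. Numerical steps are performed to inverse-polynomial accuracy, and we suppress the resulting negligible errors. The worst-case regret is
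\[
R_n\equiv\sup\E[W^*(\Pi)-W(\hat\pi)],
\]
where the supremum is over the distributions satisfying Assumption~\ref{ass:data}.

The computational lower bounds use two standard hypotheses. In both, algorithms may be randomized and must succeed with probability $2/3$.

\begin{assumption}[Exponential time]\label{ass:eth}
Satisfiability of 3-CNF formulas with $N$ variables and $N$ clauses cannot be decided in time $2^{o(N)}$.
\end{assumption}

\begin{assumption}[Gap exponential time]\label{ass:gap}
For some $c_*,\delta_*>0$ and some degree bound, the maximum cut of a $k$-vertex graph obeying that bound cannot be approximated within $\delta_*k$ in time $2^{c_*k}$.
\end{assumption}

Assumption~\ref{ass:eth} is the randomized exponential time hypothesis in its sparse form \citep{ipz2001}. Assumption~\ref{ass:gap} follows from the randomized gap exponential time hypothesis \citep{dinur2016,manurangsi2017} by the linear-size reductions of \citet{py1991}.

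\section{Learning under Shape Restrictions}\label{sec:main}

\subsection{Implementation}

We first build one welfare estimator for all monotone policies. Let $\chi$ be a smooth cutoff that equals one on $[0,1]$ and is supported in $(-1,2)$. Put $\mu(t,x)\equiv\chi(t)m(t,x)f_X(x)$, extended with period $4$ in $t$, so that $W(\pi)=\int\mu(\pi(x),x)dx$.

Let $J$ and $L$ range over $1,2,4,\dots$. Let $K_J$ be the de la Vall\'ee Poussin kernel of Appendix~\ref{sec:aux}, whose bandwidth is $1/J$. Let $P_L(x,x')$ be the kernel that averages over the dyadic cube of side $1/L$ containing $x$. Set $K_{1/2}=P_{1/2}=0$ and $Z_i\equiv\chi(T_i)Y_i/f(T_i|X_i)$, and define
\[
\hat\mu_{JL}(t,x)\equiv\frac1n\sum_{i=1}^nZ_i\,(K_J-K_{J/2})(t-T_i)\,(P_L-P_{L/2})(x,X_i),
\qquad \sigma_{JL}\equiv(\log n)^2\sqrt{\frac{JL^d}{n}} .
\]
We retain the blocks that exceed their noise level:
\[
\hat\mu\equiv\sum_{JL^d\le n}\hat\mu_{JL}\mathbf 1\{\|\hat\mu_{JL}\|_\infty>2\sigma_{JL}\},
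\qquad \hat W(\pi)\equiv\int\hat\mu(\pi(x),x)dx .
\]

Next we discretize the class. Let $\Theta_G$ be the polytope of arrays $\theta:\{0,\dots,G\}^d\to[0,1]$ whose forward differences $\Delta^\alpha\theta$ have the signs prescribed by $\cA$. For $\pi_\theta(x)\equiv\theta(\lfloor Gx\rfloor)$,
\begin{equation}\label{eq:unary}
\hat W(\pi_\theta)=\sum_i\hat w_i(\theta(i)),\qquad \hat w_i(t)\equiv\int_{\lfloor Gx\rfloor=i}\hat\mu(t,x)dx .
\end{equation}
The learner approximately maximizes \eqref{eq:unary} and returns the tensor Bernstein polynomial $B\theta$ with coefficients $\theta$, which satisfies $\cA$ exactly. The maximization uses dynamic programming under (S1), minimum cuts under (S2), and enumeration otherwise. For $\Pmon$ the learner returns $\pi_\theta$ itself.

\subsection{Large sample properties}

\begin{theorem}\label{thm:main}
Let $\Pi=\Pi(\cA)$ for a shape restriction $\cA$, and let $r>0$.
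\begin{enumerate}[label=(\arabic*)]
\item If $\cA$ is simple, a polynomial-time learner has $R_n\lesssim n^{-c}$ for some $c>0$.
\item For every $\cA$, a polynomial-time learner has $R_n\lesssim(\log n)^{-c}$ for some $c>0$.
\item If $\cA$ is not simple and Assumption~\ref{ass:eth} holds, there is a $C<\infty$ such that no polynomial-time learner has $R_n\lesssim(\log n)^{-C}$. If only $\mathrm{NP}\not\subseteq\mathrm{BPP}$ is assumed, none has $R_n\lesssim n^{-c}$ for any $c>0$.
\end{enumerate}
Part (3) holds even if $X$ and $T$ are independent and uniform and each $m(\cdot,x)$ is a polynomial of bounded degree. It also holds for the class of monotone, jointly convex policies with $d\ge2$.
\end{theorem}

No shape restriction therefore has an intermediate best rate, such as $\exp(-\sqrt{\log n})$. The dividing line does not depend on $r$. For monotone policies the exponent in part (1) can be made optimal.

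\begin{theorem}\label{thm:mon}
Let $\Pi=\Pmon$ and $\varepsilon_n\equiv n^{-r/(2r+1+d)}+n^{-1/d}$. A polynomial-time learner that does not use $r$ has $R_n\lesssim(\log n)^4\varepsilon_n$. Every learner, whatever its running time, has $R_n\gtrsim\varepsilon_n$.
\end{theorem}

Smoothness of the dose-response function does not remove the obstacle in Theorem~\ref{thm:main}, but concavity does.

\begin{corollary}\label{cor:concave}
If each $m(\cdot,x)$ is also assumed concave on $[0,1]$, then every $\Pi(\cA)$ has a polynomial-time learner with $R_n\lesssim n^{-c}$ for some $c>0$.
\end{corollary}

\subsection{Discussion}

\paragraph{Comparison with the literature}
With a binary treatment, welfare is linear in the assignment probability, so derivative restrictions on that probability lead to linear programs. \citet{kst2021} show that monotone binary rules can also be computed by linear programming. With a continuous treatment the criterion is nonconcave, as \citet{kallus2018} note. Theorem~\ref{thm:main} identifies when this can be overcome. Its lower bound holds in a randomized experiment, so it also applies to observational models that contain one.

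The tools behind the positive results have known origins. Minimum cuts under order constraints go back to \citet{picard1976}; see also \citet{ishikawa2003}, and \citet{bach2018} for nonconvex isotonic regression. Thresholding whole resolution levels follows \citet{kpt1996}. The term $n^{-1/d}$ arises from antichains, as in \citet{han2019}. The conversion of a hard search problem into a hard learning problem follows \citet{pitt1988}.

\paragraph{Theoretical challenges}
Dichotomies are known for finite constraint problems with arbitrary unary payoffs \citep{kz2013}. In those problems an instance chooses where each constraint applies. Here every constraint applies everywhere on a cube of fixed dimension, and an instance controls only the payoffs. We therefore use the payoffs to select a face of $\Pi(\cA)$. A restricted divided difference has a known sign and is linear in the doses, so the dose-response function can charge for it and push it to zero. On the selected face, doses at different covariate values satisfy linear equations. The work is to find, for each nonsimple $\cA$, a face rich enough to encode satisfiability on which all other restrictions still hold.

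\section{Separable Policies: Data and Computation}\label{sec:sep}

The class $\Psep$ is the one in the empirical study of \citet{ai2024}. It can be learned for any covariate distribution. In this section we therefore drop Assumption~\ref{ass:data}(3) from the definition of $R_n$, which allows discrete covariates. Let $\bar r\equiv\min(r,2)$. Let $\kappa_n$ be a nondecreasing integer sequence, computable in polynomial time, with $\log n\le\kappa_n\le n$ and $\kappa_{n+1}\le2\kappa_n$.

\begin{theorem}\label{thm:sep}
Let $\Pi=\Psep$, $d\ge2$ and $r>0$.
\begin{enumerate}[label=(\arabic*),noitemsep]
\item A learner with running time $2^{O(\kappa_n)}$ has $R_n\lesssim n^{-r/(2r+2)}+\kappa_n^{-\bar r}$.
\item Under Assumption~\ref{ass:gap}, no learner with running time $2^{O(\kappa_n)}$ has $R_n=o(n^{-r/(2r+2)}+\kappa_n^{-\bar r})$.
\end{enumerate}
In particular, the best regret in polynomial time has order $(\log n)^{-\bar r}$.
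\end{theorem}

Regret $\varepsilon$ thus calls for a sample of order $\varepsilon^{-(2r+2)/r}$ and for time $\exp(\Theta(\varepsilon^{-1/\bar r}))$. Additional smoothness always saves data, but beyond two derivatives it saves no computation. The learner in part (1), which uses $r$, covers $\Psep$ by $2^{O(\kappa_n)}$ convex sets of diameter $O(1/\kappa_n)$ and maximizes a linearized welfare on each.

\section{Conclusion}

Whether a shape-restricted dose rule can be learned at a polynomial rate in polynomial time is decided by the list of restrictions. When the list is not simple, no choice of sieve, bandwidth or penalty restores such a rate in the worst case. The policymaker can recover it by retaining only monotonicity, or by assuming diminishing returns to the dose. We have found the exact exponents for monotone and for separable monotone policies. For the other classes the theorem determines the type of rate, and the exponents remain open.

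\begin{thebibliography}{99}\small
\bibitem[Ai et~al.(2024)]{ai2024} Ai, C., Y. Fang, and H. Xie (2024). Data-driven policy learning for continuous treatments. arXiv:2402.02535.
\bibitem[Ai et~al.(2026)]{ai2026} Ai, C., Z. Wu, and Z. Zhang (2026). Data-automated policy learning for nonlinear welfare. arXiv:2606.01659.
\bibitem[Athey and Wager(2021)]{athey2021} Athey, S. and S. Wager (2021). Policy learning with observational data. \emph{Econometrica} 89.
\bibitem[Bach(2018)]{bach2018} Bach, F. (2018). Efficient algorithms for non-convex isotonic regression through submodular optimization. \emph{NeurIPS}.
\bibitem[Birman and Solomyak(1967)]{birman1967} Birman, M. and M. Solomyak (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Math. USSR-Sbornik} 2.
\bibitem[DeVore and Lorentz(1993)]{devore1993} DeVore, R. and G. Lorentz (1993). \emph{Constructive Approximation}. Springer.
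\bibitem[Dinur(2016)]{dinur2016} Dinur, I. (2016). Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128.
\bibitem[Han et~al.(2019)]{han2019} Han, Q., T. Wang, S. Chatterjee, and R. Samworth (2019). Isotonic regression in general dimensions. \emph{Annals of Statistics} 47.
\bibitem[Impagliazzo et~al.(2001)]{ipz2001} Impagliazzo, R., R. Paturi, and F. Zane (2001). Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.} 63.
\bibitem[Ishikawa(2003)]{ishikawa2003} Ishikawa, H. (2003). Exact optimization for Markov random fields with convex priors. \emph{IEEE Trans. PAMI} 25.
\bibitem[Kallus and Zhou(2018)]{kallus2018} Kallus, N. and A. Zhou (2018). Policy evaluation and optimization with continuous treatments. \emph{AISTATS}.
\bibitem[Kerkyacharian et~al.(1996)]{kpt1996} Kerkyacharian, G., D. Picard, and K. Tribouley (1996). $L^p$ adaptive density estimation. \emph{Bernoulli} 2.
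\bibitem[Kitagawa et~al.(2021)]{kst2021} Kitagawa, T., S. Sakaguchi, and A. Tetenov (2021). Constrained classification and policy learning. arXiv:2106.12886.
\bibitem[Kitagawa and Tetenov(2018)]{kitagawa2018} Kitagawa, T. and A. Tetenov (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica} 86.
\bibitem[Kolmogorov and \v{Z}ivn\'y(2013)]{kz2013} Kolmogorov, V. and S. \v{Z}ivn\'y (2013). The complexity of conservative valued CSPs. \emph{J. ACM} 60.
\bibitem[Manurangsi and Raghavendra(2017)]{manurangsi2017} Manurangsi, P. and P. Raghavendra (2017). A birthday repetition theorem and complexity of approximating dense CSPs. \emph{ICALP}.
\bibitem[Mbakop and Tabord-Meehan(2021)]{mbakop2021} Mbakop, E. and M. Tabord-Meehan (2021). Model selection for treatment choice: Penalized welfare maximization. \emph{Econometrica} 89.
\bibitem[Papadimitriou and Yannakakis(1991)]{py1991} Papadimitriou, C. and M. Yannakakis (1991). Optimization, approximation, and complexity classes. \emph{J. Comput. Syst. Sci.} 43.
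\bibitem[Picard(1976)]{picard1976} Picard, J.-C. (1976). Maximal closure of a graph and applications to combinatorial problems. \emph{Management Science} 22.
\bibitem[Pitt and Valiant(1988)]{pitt1988} Pitt, L. and L. Valiant (1988). Computational limitations on learning from examples. \emph{J. ACM} 35.
\bibitem[van der Vaart and Wellner(1996)]{vw1996} van der Vaart, A. and J. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}
\begin{center}{\large\bf APPENDIX}\end{center}

\section{Proofs for Results in the Main Text}

Let $\bar a$ be the largest order of a restricted multi-index. For a set $\mathcal B$ of restricted multi-indices that contains no equality, let $s_\beta=\pm1$ be the sign prescribed for $\beta$, and put
\begin{equation}\label{eq:base}
\pi_{\mathcal B}(x)\equiv\frac12+\sum_{\beta\in\mathcal B}s_\beta\eta^{|\beta|}\frac{x^\beta}{\beta!}.
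\end{equation}
For a small constant $\eta>0$, this polynomial takes values in $[1/4,3/4]$ and has $s_\beta\partial^\beta\pi_{\mathcal B}\ge\eta^{|\beta|}/2$ for all $\beta\in\mathcal B$. Also, $\partial^\alpha\pi_{\mathcal B}=0$ unless $\alpha\le\beta$ for some $\beta\in\mathcal B$.

\subsection{Upper bounds and monotone policies}

Divide $[0,1]^d$ into cubes $Q$ of side $1/G$. The oscillations of a monotone policy telescope along each of at most $dG^{d-1}$ diagonals of cubes, so
\begin{equation}\label{eq:osc}
\sum_Q|Q|\operatorname{osc}_Q(\pi)\le d/G .
\end{equation}

\begin{lemma}\label{lm:est}
For large $n$, with probability at least $1-1/n$,
\[
\sup_{\pi\in\Pmon}|\hat W(\pi)-W(\pi)|\lesssim(\log n)^4\varepsilon_n,
\qquad \|P_G(\hat\mu-\mu)\|_\infty\lesssim(\log n)^2(G^d/n)^{r/(2r+1)}
\]
for all dyadic $G$.
\end{lemma}

\begin{proof}
Let $\mu_{JL}\equiv\E\hat\mu_{JL}$. By Lemma~\ref{lm:kernel}, $\|\mu_{JL}\|_\infty\lesssim J^{-r}$, and each summand of $\hat\mu_{JL}$ has absolute value and variance $O(JL^d)$. The block is constant on $L^d$ cubes and is a trigonometric polynomial in $t$, so its supremum is controlled by $O(JL^d)$ points. Bernstein's inequality and a union bound give $\|\hat\mu_{JL}-\mu_{JL}\|_\infty\le\sigma_{JL}$ for all $JL^d\le n$, with probability at least $1-1/n$.

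Let $E_{JL}$ be the error in block $(J,L)$ after thresholding. A retained block has $\|\mu_{JL}\|_\infty>\sigma_{JL}$ and error at most $\sigma_{JL}$. Any other block has error $\|\mu_{JL}\|_\infty\lesssim\sigma_{JL}$. Hence $\|E_{JL}\|_\infty\lesssim\min(J^{-r},\sigma_{JL})$. Summing over $J$ and $L\le G$ proves the second claim.

For $L\ge2$, $E_{JL}(t,\cdot)$ integrates to zero on every dyadic cube of side $2/L$. Moreover $\|\partial_tE_{JL}\|_\infty\lesssim J\|E_{JL}\|_\infty$. Comparing $\pi$ with a constant on each cube and using \eqref{eq:osc}, we obtain
\[
|\hat W(\pi)-W(\pi)|\le\sum_{J,L}\Big|\int E_{JL}(\pi(x),x)dx\Big|
\lesssim\sum_{J,L}\min(J^{-r},\sigma_{JL})\min(1,J/L).
\]
The same comparison shows that the expansion of $W(\pi)$ converges, first in $L$ and then in $J$.

Put $n'=n/(\log n)^4$ and $J_*=(n')^{1/(2r+1+d)}$. The terms with $J>J_*$ sum to $O(J_*^{-r}\log n)$. For $J\le J_*$, put $L_J=(n'/J^{2r+1})^{1/d}$ and $s=\min(1,d/2)$. Since $\sigma_{JL}=J^{-r}(L/L_J)^{d/2}$, the sum over $L$ is $O(J^{-r}(J/L_J)^s\log n)$. The factor $J^{-r}(J/L_J)^s$ is a multiple of a power of $J$, so it is largest at $J=1$ or $J=J_*$. Its values there are $(n')^{-1/\max(d,2)}$ and $J_*^{-r}$. There are $O(\log n)$ such $J$, which proves the first claim.
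\end{proof}

\begin{lemma}\label{lm:grid}
If $\pi\in\Pi(\cA)$, then $\theta(i)=\pi(i/G)$ belongs to $\Theta_G$ and $\|\pi-\pi_\theta\|_1\le d/G$. If $\theta\in\Theta_G$, then $B\theta\in\Pi(\cA)$ and $\|B\theta-\pi_\theta\|_1\lesssim G^{-1/2}$. For any two policies, $|W(\pi)-W(\pi')|\lesssim\|\pi-\pi'\|_1^{\min(r,1)}$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:osc}, and the last from Assumption~\ref{ass:data} and Jensen's inequality. The derivative $\partial^\alpha B\theta$ is a nonnegative multiple of a Bernstein polynomial with coefficients $\Delta^\alpha\theta$, so $B\theta\in\Pi(\cA)$.

Finally, $B\theta(x)=\E\theta(I)$ for independent $I_p\sim\operatorname{Bin}(G,x_p)$. Replace $I_p$ by $\lfloor Gx_p\rfloor$, one coordinate at a time. With the other coordinates fixed, $\theta$ is a constant plus a mixture of steps of total mass at most one. For a step at $j$, Chebyshev's inequality gives $\int_0^1\E|\mathbf 1\{I_p\ge j\}-\mathbf 1\{Gx_p\ge j\}|dx_p\lesssim G^{-1/2}$.
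\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1) and (2)]
Suppose we maximize \eqref{eq:unary} over a subset of $\Theta_G$ that is $O(1/G)$-dense in the supremum norm, and return $B\theta$. The two lemmas then give
\[
R_n\lesssim(\log n)^4\varepsilon_n+G^{-\min(r,1)/2}.
\]
For part (2), list all arrays with entries in $\{0,1/G,\dots,1\}$. For each, find by linear programming an element of $\Theta_G$ within $1/G$ of it, if there is one. This takes time $\exp(O(G^d\log G))$, which is polynomial for $G=\lceil(\log n)^{1/(d+1)}\rceil$.

For part (1), take $G=n$. Call $\beta$ \emph{free} if no equality $\alpha$ satisfies $\alpha\le\beta$. By Newton's formula $\theta(i)=\sum_\beta\Delta^\beta\theta(0)\binom i\beta$, an array satisfies the equalities exactly when only free $\beta$ occur. For simple $\cA$, these arrays are exactly those of the form
\begin{equation}\label{eq:param}
\theta(i)=\sum_{\beta\in\mathcal E}c_\beta\binom i\beta+\sum_{\nu\in\mathcal E'}g_\nu(i_\cF)\binom{i_{\cF^c}}{\nu},
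\end{equation}
where $\mathcal E,\mathcal E'$ are fixed finite sets and $c_\beta,g_\nu$ are arbitrary. Indeed, the entries of a free $\beta$ outside $\cF$ are bounded. Under (S1), for each value of these entries, either all or finitely many values of the remaining entry are free. Under (S2), every $\beta$ supported in $\cF$ is free and only finitely many others are, so $\mathcal E'=\{0\}$. The parameters in \eqref{eq:param} are differences of $\theta$ of bounded order, hence bounded.

Let $\mathcal B$ be the set of free restricted multi-indices, and replace $\theta\in\Theta_G$ by $(1-1/G)\theta+\pi_{\mathcal B}(\cdot/G)/G$. The equalities persist. The range constraints and the inequalities indexed by $\mathcal B$ acquire slack at least of order $G^{-\bar a-1}$. We may therefore round all parameters in \eqref{eq:param} to multiples of $G^{-C}$, for a large constant $C$, and remain in $\Theta_G$. The elements of $\Theta_G$ with such parameters form an $O(1/G)$-dense set.

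To maximize over this set, enumerate the polynomially many values of $(c_\beta)$. Under (S1), each constraint involves at most $\bar a+1$ consecutive values of $i_\cF$, and the objective is additive in $i_\cF$. Dynamic programming applies, with the last $\bar a$ vectors $(g_\nu(i_\cF))_\nu$ as its state. There are polynomially many states. Under (S2), restrictions not supported in $\cF$ involve only $(c_\beta)$. The other constraints are bounds on $g_0(j)$ and lower bounds on $g_0(j+e_p)-g_0(j)$. The objective is a sum of functions of single values $g_0(j)$, so Lemma~\ref{lm:cut} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mon}]
Take $G=n$, maximize \eqref{eq:unary} over monotone arrays with entries in $\{0,1/G,\dots,1\}$ by Lemma~\ref{lm:cut}, and return $\pi_\theta$. Rounding down preserves monotonicity, so Lemmas~\ref{lm:est} and~\ref{lm:grid} give the upper bound.

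For the lower bound, let $X,T$ be independent and uniform, and let $Y=\pm1$ have mean $m$. Fix a smooth compactly supported $\varphi$ with $|\varphi|\le1$, $\varphi(0)=-1$ and $\varphi(1)=1$. Attach independent random signs $b_i$ to the cubes of side $1/G$, indexed by $i\in\{0,\dots,G-1\}^d$, and write $|i|=\sum_pi_p$.

First take $G=\lceil n^{1/(2r+1+d)}\rceil$, $\gamma=1/(dG)$ and $m=c\gamma^rb_i\varphi(t/\gamma-|i|)$ on cube $i$. The policy equal to $\gamma(|i|+(1+b_i)/2)$ on cube $i$ is monotone and has welfare $c\gamma^r$. The sample laws for sign vectors differing in one entry have Kullback--Leibler divergence $O(c^2nG^{-d}\gamma^{2r+1})$. For small $c$ their total variation distance is at most $1/2$. Thus $\E[b_iU]\le1/2$ for every statistic $|U|\le1$, and any learner earns at most half of the optimal welfare on average.

For $d\ge2$, also take $G=\lceil n^{1/d}\rceil$, with $m=cb_i\varphi(t)$ on cubes with $|i|=G-1$ and $m=0$ elsewhere. These cubes have total mass of order $1/G$, and any assignment of doses $0$ and $1$ to them extends to a monotone policy. The same argument gives $R_n\gtrsim1/G$. For $d=1$ the term $n^{-1/d}$ is dominated.
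\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:concave}]
Take a dyadic $G\asymp n^{1/(2d)}$. The population counterpart $w_i$ of $\hat w_i$ is concave on $[0,1]$, and Lemma~\ref{lm:est} gives $|\hat w_i-w_i|\lesssim G^{-d}n^{-c}$. The least concave majorant of the values of $\hat w_i$ on $\{0,1/G,\dots,1\}$ is therefore within $O(G^{-d}(n^{-c}+G^{-\min(r,1)}))$ of $w_i$. Maximizing the sum of these majorants over $\Theta_G$ is a linear program. Return $B\theta$ and apply Lemma~\ref{lm:grid}.
\end{proof}

\subsection{The lower bound in the classification}

Fix a 3-CNF formula with $N\ge2$ variables and $N$ clauses, and a small tolerance $\rho>0$. An \emph{encoding} of the formula consists of the following objects, computable in time polynomial in $N/\rho$.
\begin{itemize}[noitemsep]
\item There are $O(N^2)$ \emph{sites} $x\in[0,1]^d$ at mutual distances $\gtrsim1/N$. Each has a nonempty \emph{list} $\Lambda_x\subset[0,7]$ of at most $64$ numbers. A \emph{selection} $l$ picks one $l_x\in\Lambda_x$ at every site.
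\item There are $O(N^2)$ \emph{tests} $D$. Each is a positive multiple of a restricted divided difference on the sites, signed so that $D(\pi)\ge0$ on $\Pi$. Its coefficients are bounded.
\item There is an $O(1)$-Lipschitz reference policy $\pref$, and a scale $\gamma\in[(\rho/N)^{C},1]$.
\end{itemize}
They must have three properties.
\begin{enumerate}[label=(E\arabic*),noitemsep]
\item $|D(\pref)|\lesssim\gamma\rho$ for every test.
\item If the formula is satisfiable, there are a selection $l$ with all $D(l)=0$ and an $O(1)$-Lipschitz $\pi^*\in\Pi$ such that $|(\pi^*-\pref)(x)/\gamma-l_x|\lesssim\rho$ at every site.
\item For some constant $c_0>0$, if a selection has all $|D(l)|\le c_0$, then the formula is satisfiable.
\end{enumerate}

\begin{lemma}\label{lm:reduce}
If every formula has encodings for all small $\rho$, then the conclusions of Theorem~\ref{thm:main}(3) hold, with uniform $(X,T)$ and with $m(\cdot,x)$ of degree at most $128$.
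\end{lemma}

\begin{proof}
For a real vector $u$ indexed by sites, define
\[
H(u)\equiv-\sum_x\prod_{l\in\Lambda_x}(u_x-l)^2-\sum_DD(u)=\sum_xH_x(u_x).
\]
Each $H_x$ is a polynomial of degree at most $128$ with coefficients $O(N^2)$. Take $\rho=c_2/N^2$ and $\delta=\gamma\rho$, where $c_2$ is a small constant. For $\xi\in[0,\delta]^d$, put $x^\xi\equiv(1-\delta)x+\xi$. As $\xi$ varies, these points fill disjoint cubes, one for each site. Let
\[
m(t,x^\xi)\equiv A\,H_x\big((t-\pref(x^\xi))/\gamma\big),\qquad A\equiv c\gamma^{128}/N^2,
\]
and let $m=0$ outside the cubes. With $X,T$ independent and uniform and $Y=\pm1$ of mean $m$, Assumption~\ref{ass:data} holds for small $c$. Observations can be simulated in polynomial time. For $u_x(\xi)\equiv(\pi-\pref)(x^\xi)/\gamma$,
\[
W(\pi)=A\int_{[0,\delta]^d}H(u(\xi))d\xi .
\]

The map $x\mapsto x^\xi$ multiplies the coefficients of a divided difference by a common positive factor. By (E1) and the Lipschitz bound, every $\pi\in\Pi$ therefore has $D(u(\xi))\ge-C\rho$ for all $D$ and $\xi$.

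Suppose that $H(u(\xi))>-c_1$ for some $\pi\in\Pi$ and some $\xi$. If $c_2$ is small relative to $c_1$, every product in $H$ and every $|D(u(\xi))|$ is at most $2c_1$. Each $u_x(\xi)$ is then within $(2c_1)^{1/128}$ of its list. For a small constant $c_1$, the nearest selection meets the hypothesis of (E3). Hence an unsatisfiable formula gives $W^*(\Pi)\le-\omega$, where $\omega\equiv c_1A\delta^d$. A satisfiable formula gives $W^*(\Pi)\ge-CN^2\rho A\delta^d\ge-\omega/4$ by (E2), again for small $c_2$. Note that $\omega\ge N^{-C_0}$ for a constant $C_0$.

Now run a polynomial-time learner on $n$ simulated observations, and estimate $W(\hat\pi)$ within $\omega/10$ by polynomially many evaluations of $\hat\pi$. If $R_n=o(N^{-C_0})$, Markov's inequality shows that comparing the estimate with $-3\omega/4$ decides satisfiability with probability tending to one. If $R_n\lesssim(\log n)^{-3C_0}$, the choice $n=2^{\lceil\sqrt N\rceil}$ contradicts Assumption~\ref{ass:eth}. If $R_n\lesssim n^{-c}$, then $n$ can be polynomial in $N$, which gives $\mathrm{NP}\subseteq\mathrm{BPP}$.
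\end{proof}

The next lemma lets one divided difference enforce an arbitrary relation between the two ends of a segment.

\begin{lemma}\label{lm:edge}
For every $a\ge2$, there are rational nodes $0=t_0<\dots<t_a=1$ and a constant $c>0$ with the following property. Let $R\subset\{0,\dots,7\}^2$ be nonempty. Give both endpoints the list $\{0,\dots,7\}$, and give an interior node $t_k$ the list $\{(1-t_k)v+t_kv':(v,v')\in R\}$. If the divided difference of a selection is at most $c$ in absolute value, then $(l_0,l_a)\in R$.
\end{lemma}

\begin{proof}
Write $l_k=f_k(t_k)$ for $0<k<a$, where $f_k$ is affine and $(f_k(0),f_k(1))\in R$. For fixed $l_0,l_a,f_1,\dots,f_{a-1}$, the divided difference $\sum_kl_k/\prod_{j\ne k}(t_k-t_j)$ is a rational function of the interior nodes. Its residues at $t_1=0$ and $t_1=1$ are nonzero multiples of $f_1(0)-l_0$ and $f_1(1)-l_a$. It is therefore not identically zero when $(l_0,l_a)\notin R$. Only finitely many such functions occur, over all $R$. Choose rational nodes at which none vanishes.
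\end{proof}

We refer to these sites, lists and test as an \emph{edge test} of order $a$ for $R$. Linear interpolation of a pair in $R$ gives a selection at which the test is zero.

\begin{proof}[Proof of Theorem~\ref{thm:main}(3)]
By Lemma~\ref{lm:reduce}, it suffices to construct encodings. Since $\cA$ is not simple, $|\cF|\ge2$ and one of three cases occurs. Coordinates of a site that are not mentioned are zero. In each case $\gamma$ is a sufficiently high fixed power of $\rho/N$. The range constraint, the Lipschitz bounds and all strict inequalities then survive the perturbations below.

Cases 1 and 3 share some notation. Code the truth value of variable $i$ by $v_i\in\{0,1\}$, and the choice of a literal in clause $j$ by $w_j\in\{0,2,4\}$. Call a pair of such values \emph{compatible at $(i,j)$} unless the chosen literal belongs to variable $i$ and is false. The formula is satisfiable exactly when some $(v_i),(w_j)$ are compatible at every $(i,j)$. Let $S_{ij}$ be the set of sums of compatible pairs. A sum determines its pair.

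Put $\tau_k=k/\bar a$ for $0\le k\le\bar a$ and $y_i=\vartheta i/N$ for $1\le i\le N$, where $\vartheta$ is a small constant. The divided difference of a function $h$ on $\tau_0,\dots,\tau_{a-1},y_i$ is proportional to the Lagrange interpolation error at $y_i$. That error has the form
\begin{equation}\label{eq:cluster}
h(y_i)-h(0)+\sum_{k<a}O(\vartheta)\,h(\tau_k).
\end{equation}
For a satisfiable formula, fix compatible values. Let $v,w$ be smooth functions with $v(y_i)=v_i$ and $w(y_j)=w_j$ that vanish at every $\tau_k$ and have derivatives up to order $\bar a$ polynomially bounded in $N$.

\medskip\noindent\emph{Case 1: some mixed restricted multi-index is supported in $\cF$.}
Among these choose $\alpha$ with support minimal under inclusion, and label the covariates so that $\alpha_1,\alpha_2\ge1$. Let $\pref=\pi_{\mathcal B}$, where $\mathcal B$ consists of the nonmixed restricted multi-indices supported in $\cF$. All mixed derivatives of $\pref$ vanish.

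For each $(i,j)$, test the divided difference of order $\alpha$ on the product of $\{\tau_0,\dots,\tau_{\alpha_1-1},y_i\}$, $\{\tau_0,\dots,\tau_{\alpha_2-1},y_j\}$ and, for $p\ge3$, $\{\tau_0,\dots,\tau_{\alpha_p}\}$. Normalize the coefficient of $(y_i,y_j,0,\dots,0)$ to $\pm1$. A site with a nonzero coordinate beyond the second has list $\{0\}$. The other lists are
\[
(\tau_k,\tau_{k'}):\{0\},\qquad(y_i,\tau_k):\{0,1\},\qquad(\tau_k,y_j):\{0,2,4\},\qquad(y_i,y_j):S_{ij}.
\]
Property (E1) holds with $D(\pref)=0$. By \eqref{eq:cluster}, the test at a selection equals
\[
\pm\big(l_{(y_i,y_j)}-l_{(y_i,0)}-l_{(0,y_j)}\big)+O(\vartheta).
\]
The expression in parentheses is an integer. For small $\vartheta$, it vanishes if the test is at most $1/2$ in absolute value. This gives (E3).

For (E2), let $Q(x_3,\dots,x_d)\equiv\prod_{p\ge3}\prod_{k=1}^{\alpha_p}(1-x_p/\tau_k)$ and $u\equiv Q\cdot(v(x_1)+w(x_2))$. Each of the two summands of $u$ depends on a proper subset of the support of $\alpha$. By minimality, every restricted mixed derivative of $u$ vanishes. Derivatives involving covariates outside $\cF$ also vanish. The remaining restrictions hold strictly for $\pref$. Thus $\pi^*=\pref+\gamma u\in\Pi$, and $l_x=u(x)$ is the required selection.

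\medskip\noindent\emph{Case 2: Case 1 fails, but some restricted multi-index supported in $\cF$ has order at least two.}
Label the covariates so that $1,2\in\cF$ and the highest restricted multiples of $e_1$ and $e_2$ are $ae_1$ and $be_2$, with $a\ge2$ and $b\ge1$. Use the coordinates $(y,z)=2N(x_1,x_2)$.

We first lay out the formula on the nodes $(i,j)$ with $0\le i<2N$ and $0\le j<N$, numbering variables and clauses from zero. Each node has a label $s_{ij}\in\{0,\dots,7\}$ consisting of a truth bit, an even flag and an odd flag. Row $j$ uses the flag with the parity of $j$ and ignores the other. Columns $2k$ and $2k+1$ belong to variable $k$. We impose the following relations.
\begin{itemize}[noitemsep]
\item If $i+j$ is even and $j<N-1$, then $s_{i,j+1}=s_{ij}$.
\item Nodes $(2k,j)$ and $(2k+1,j)$ agree in the truth bit and in the flag of row $j$.
\item The flag of row $j$ at column $2k$ is on exactly when it is on at column $2k-1$ or the truth bit at $(2k,j)$ satisfies clause $j$. For $k=0$ only the second condition applies. The flag is on at the last column.
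\end{itemize}
All of these can be written as nonempty relations between adjacent nodes. The first two make the truth bit constant on the two columns of each variable, and the third verifies every clause. Conversely, each node lies on at most one vertical relation, which joins rows of opposite parity. The ignored flags can therefore always be filled in. Hence a valid labeling exists exactly when the formula is satisfiable.

On each horizontal edge, place an edge test of order $a$. On each vertical edge with $i+j$ even, place an edge test of order $b$ for equality if $b\ge2$, and test the first difference if $b=1$. Lemma~\ref{lm:edge} gives (E3).

Extend a valid labeling to $\mathbb Z^2$, keeping $s_{i,j+1}=s_{ij}$ whenever $i+j$ is even. Let $u$ be its bilinear interpolant. Define, independently of the labeling,
\[
g(y,z)\equiv7\int_0^z\sum_{i\in\mathbb Z:\ i+\lfloor z'\rfloor\text{ odd}}(1-|y-i|)_+\,dz' .
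\]
The function $g+u$ is $O(1)$-Lipschitz, bilinear on every unit square and nondecreasing in $z$. The function $g$ is constant on every tested vertical edge. Let $U$ be the convolution of $g+u$ with a nonnegative smooth mollifier of radius $\rho$. Then $|U-g-u|\lesssim\rho$ and $\partial_zU\ge0$, and
\[
|\partial_y^aU|\le C\rho^{1-a}\mathbf 1\{\operatorname{dist}(y,\mathbb Z)\le\rho\}.
\]
Let $\psi_1(y)$ be the $a$-fold integral from zero of the right-hand side, multiplied by the sign prescribed for $ae_1$. Define $\psi_2(z)$ in the same way if $b\ge2$, and put $\psi_2=0$ if $b=1$. Let $\mathcal B$ contain the restricted multi-indices supported in $\cF$, other than $ae_1$ and $be_2$. Set
\[
\pref\equiv\pi_{\mathcal B}+\gamma(g+\psi_1+\psi_2),\qquad \pi^*\equiv\pi_{\mathcal B}+\gamma(U+\psi_1+\psi_2).
\]
The restrictions $ae_1$ and $be_2$ hold for $\pi^*$ by construction. Those in $\mathcal B$ hold strictly, and all other restricted derivatives vanish. With $l_x=u(x)$, this proves (E2).

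Every test annihilates $\pi_{\mathcal B}$ and $g$. A horizontal test applied to $\psi_1$ is the integral of $\psi_1^{(a)}$ against a B-spline on $[i,i+1]$ with fixed distinct knots. Within $\rho$ of the endpoints that spline is $O(\rho^{a-1})$. The integral is thus $O(\rho^{1-a}\rho^{a})=O(\rho)$. Vertical tests are handled in the same way, which proves (E1).

\medskip\noindent\emph{Case 3: every restricted multi-index supported in $\cF$ has order one.}
Since (S2) fails, we may label the covariates so that $1,2\in\cF$, $3\notin\cF$, and no $e_3+ae_1$ with $a\ge0$ is an equality. Put $z=1-x_3$ if $e_3+e_1\in\cA_-$, and $z=x_3$ otherwise. As in \eqref{eq:base}, choose a polynomial $P$ with $P'>0$ such that $zP(x_1)$ strictly satisfies each restriction $e_3+ae_1$ with $a\ge1$. Let $\lambda(z)=1$ if $e_3+be_2$ is restricted for some $b\ge1$, and $\lambda(z)=1-z$ otherwise. For a small constant $\eta'>0$, set
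\[
\pref\equiv\tfrac12+\eta'x_3+(\eta')^2\{zP(x_1)+\lambda(z)x_2\},\qquad u\equiv zv(x_1)+\lambda(z)w(x_2),
\]
and $\pi^*\equiv\pref+\gamma u$. The only restricted derivatives of $\pi^*$ that can be nonzero are $\partial_1,\partial_2,\partial_3$ and $\partial_3\partial_1^a$. Each has the required sign, so $\pi^*\in\Pi$.

Write sites as $(x_1,x_2,z)$. Give $(0,y_j,0)$ and $(y_i,y_j,0)$ the list $\{0,2,4\}$, and test their first difference. If these tests are small, the value at $(y_i,y_j,0)$ is a number $w_j$ that does not depend on $i$.

If $\lambda(z)=1-z$, give $(y_i,0,1)$ and $(y_i,y_j,1)$ the list $\{0,1\}$, and test their first difference. The value at $(y_i,y_j,1)$ is then a number $v_i$ that does not depend on $j$. Some $ae_3$ with $a\ge2$ is an equality, because $3\notin\cF$ and $e_3$ is not an equality. Join $(y_i,y_j,0)$ to $(y_i,y_j,1)$ by an edge test of that order for compatibility at $(i,j)$, keeping the smaller endpoint lists. This gives (E3).

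If $\lambda(z)=1$, test the divided difference of order $e_3+be_2$ on $\{y_i\}\times\{\tau_0,\dots,\tau_{b-1},y_j\}\times\{0,1\}$. Use the lists $\{0\}$ at $(y_i,\tau_k,0)$, $\{0,1\}$ at $(y_i,\tau_k,1)$ and $S_{ij}$ at $(y_i,y_j,1)$. By \eqref{eq:cluster} and integrality, a small normalized test forces $l_{(y_i,y_j,1)}=l_{(y_i,0,1)}+w_j$. This again gives (E3).

In both subcases every test annihilates $\pref$ and $u$, and $l_x=u(x)$ is a selection. Hence (E1) and (E2) hold.

\medskip\noindent\emph{Convex policies.}
Use the sites and tests of Case 2 with $a=b=2$. Let $u$ interpolate the labels linearly on the triangles cut out by the lines $y\in\mathbb Z$, $z\in\mathbb Z$ and $y+z\in\mathbb Z$. Let $q$ be the linear interpolant of $t^2$ at the integers. The function $g=C\{q(y)+q(z)+q(y+z)\}$ is affine on each triangle. For a large constant $C$, its gradient jumps across all edges dominate those of $u$, so $g+u$ is convex. Then $\pref=1/2+\eta(x_1+x_2)+\gamma g$ and $\pi^*=\pref+\gamma u$ complete the encoding.
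\end{proof}

\subsection{Separable policies}

\begin{proof}[Proof of Theorem~\ref{thm:sep}(1)]
Put $\kappa=\min(\kappa_n,\lfloor n^{r/((2r+2)\bar r)}\rfloor)$, and let $J$ be the largest dyadic integer not exceeding $\min(\kappa,n^{1/(2r+2)})$. Then $J\le\kappa\le\sqrt n$, and $\kappa\le n^{1/4}$ if $r\ge1$. Write policies as $\sum_ph_p$ with nondecreasing $h_p:[0,1]\to[0,1]$.

\emph{A computable cover.} We use the partitioning idea of \citet{birman1967}. Given a nondecreasing $h:[0,1]\to[0,1]$, recursively bisect a dyadic interval $I$ whenever $|I|\operatorname{osc}_I(h)^2>\kappa^{-3}$. At depth $l$, at most $\min(2^l,\kappa^{3/2}2^{-l/2})$ intervals are split, so there are $O(\kappa)$ leaves. Rounding the left endpoint values down to multiples of $1/\kappa$ approximates $h$ within $O(1/\kappa)$ in $L_2[0,1]$. The possible trees and monotone value sequences number $2^{O(\kappa)}$ and can be listed in that time.

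Use half of the sample to form the empirical quantile function $Q_p$ of each covariate. For each $d$-tuple $\nu$ of listed functions, let $\Pi_\nu$ contain the policies with $\|h_p\circ Q_p-\nu_p\|_{L_2[0,1]}\le C/\kappa$ for all $p$. For large $C$, these sets cover $\Psep$ even when the radius is halved. Each is described by convex constraints on the values of the $h_p$ at the sample points. Pick $\pi_\nu$ in each nonempty $\Pi_\nu$, using the first half only.

Let $\zeta$ be the largest supremum error of the $d$ empirical distribution functions, so that $\E\zeta\lesssim n^{-1/2}$. For monotone $h,h'$, the functions $|h-h'|$ and $(h-h')^2$ have bounded variation. Hence every $\pi\in\Pi_\nu$ satisfies
\begin{equation}\label{eq:diam}
\|\pi-\pi_\nu\|_{L_1(P_X)}\lesssim\kappa^{-1}+\zeta,\qquad
\|\pi-\pi_\nu\|^2_{L_2(P_X)}\lesssim V\kappa^{-2},\qquad V\equiv1+\kappa^2\zeta .
\end{equation}
If $r\ge1$, then $\E V\lesssim1$.

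\emph{The criterion.} With $Z=\chi(T)Y/f(T|X)$, maximize over $\nu$ and $\pi\in\Pi_\nu$ the average over the second half of the sample of
\[
Z K_J(\pi_\nu(X)-T)+\mathbf 1\{r\ge1\}\,Z K_J'(\pi_\nu(X)-T)(\pi-\pi_\nu)(X).
\]
This is affine in $\pi$. The learner solves $2^{O(\kappa)}$ convex programs of polynomial size and extends the $h_p$ as step functions.

\emph{Bias.} Let $m_J=K_J*(\chi m)$. Then $|m_J-m|\lesssim J^{-r}$ on $[0,1]$ and $|\partial_t^2m_J|\lesssim J^{2-\bar r}$. If $r\ge1$, Taylor's formula and \eqref{eq:diam} show that the mean of the criterion is within $O(J^{-r}+V\kappa^{-\bar r})$ of $W(\pi)$. If $r<1$, H\"older continuity gives the bound $O(J^{-r}+(\kappa^{-1}+\zeta)^r)$. Both bounds have expectation $O(J^{-r}+\kappa^{-\bar r})$.

\emph{Sampling error.} Condition on the first half and use Lemma~\ref{lm:bracket}. The functions $ZK_J(\pi(X)-T)$, $\pi\in\Psep$, have supremum norm and second moment $O(J)$. On a bracket $l\le\pi\le u$, they vary by at most $|Z|\int_{l(X)}^{u(X)}|K_J'(t-T)|dt$, whose $L_2$ norm is $O(J^{3/2}\|u-l\|_{L_2(P_X)})$. Their bracketing entropy at radius $\delta$ is thus $O(J^{3/2}/\delta)$, and the entropy integral is $O(J)$. The expected uniform error of the first term is $O(J/\sqrt n)$.

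The second term is present only for $r\ge1$. It has supremum norm $O(J^2)$ and second moment $O(J^3V/\kappa^2)$. Taking the union over $\nu$, its bracketing entropy is $O(\kappa+J^{3/2}/\delta)$. The entropy integral is $O(\sqrt{J^3V/\kappa})$, and the expected uniform error is
\[
O\big(\sqrt{J^3V/(\kappa n)}+\kappa J^2/n\big)=O\big(J\sqrt{V/n}\big).
\]
Altogether $R_n\lesssim J^{-r}+J/\sqrt n+\kappa^{-\bar r}\lesssim n^{-r/(2r+2)}+\kappa_n^{-\bar r}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}(2)]
The first lower bound in the proof of Theorem~\ref{thm:mon}, applied to one covariate, gives $R_n\gtrsim n^{-r/(2r+2)}$. A learner contradicting the claim would therefore have $R_n=o(\kappa_n^{-\bar r})$. We use it to approximate maximum cuts.

Take a graph of bounded degree on $k$ vertices, with Laplacian $\mathsf L$ and maximum cut $\mathsf{MC}$. Because $\mathsf L$ is positive semidefinite,
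\[
\max_{u,v\in[-1,1]^k}u^\top\mathsf Lv=\max_{u\in\{-1,1\}^k}u^\top\mathsf Lu=4\,\mathsf{MC}.
\]
For $0\le i,j\le2k$, write $(i,j)$ for the covariate value $(i/(2k),j/(2k),0,\dots,0)$. Put $\gamma=1/(4k)$ and, for $\pi\in\Psep$,
\[
e(i,j)\equiv\pi(i,j)/\gamma-i-j,\qquad u_i\equiv e(2i-1,0),\qquad v_j\equiv e(0,2j-1).
\]
Separability gives $e(2i-1,2j-1)=u_i+v_j-e(0,0)$. Monotonicity gives $e(2i-2,0)-1\le u_i\le e(2i,0)+1$, and likewise for $v_j$. Call the points $(2i,0)$ and $(0,2j)$ \emph{anchors}, and count the origin $k$ times among them.

If $r\ge2$, let $\Phi(s)=s^2$. If $r<2$, let $\Phi$ be smooth, even, nondecreasing in $|s|$, equal to $s^2$ on $[-4,4]$ and constant outside $[-5,5]$. In both cases $\gamma^{\bar r}\Phi((t-t_0)/\gamma)$ has bounded H\"older norm for $t_0\in[0,1]$. For a small constant $\lambda>0$, define
\[
H(\pi)\equiv-\sum_{\text{anchors }x}\Phi(e(x))+\frac\lambda2\sum_{i,j=1}^k\mathsf L_{ij}\big\{\Phi(e(2i-1,2j-1))-\Phi(u_i)-\Phi(v_j)\big\}.
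\]
Setting $e=0$ at the anchors and $u=v$ equal to an optimal cut defines a policy in $\Psep$ with $H=4\lambda\mathsf{MC}$.

For an arbitrary policy, let $\bar u,\bar v$ be $u,v$ clipped to $[-1,1]$. Let $E_{ij}$ be the largest value of $|e|$ among the origin and the four anchors adjacent to $(2i-1,0)$ and $(0,2j-1)$. The expression in braces differs from $2\bar u_i\bar v_j$ by $O(\sqrt{\Phi(E_{ij})}+\Phi(E_{ij}))$. The origin enters $O(k)$ terms with $\mathsf L_{ij}\ne0$, and every other anchor enters $O(1)$ of them. For small $\lambda$ it follows that
\[
H(\pi)\le4\lambda\mathsf{MC}+\sum_{\text{anchors }x}\Big\{-\tfrac12\Phi(e(x))+C\lambda\sqrt{\Phi(e(x))}\Big\}\le4\lambda\mathsf{MC}+C'\lambda^2k .
\]
Fix $\lambda$ so that also $C'\lambda<\delta_*$.

The function $H$ is a sum of $M\asymp k$ terms $c_l\Phi(e(i_l,j_l))$ with bounded $c_l$. Generate an observation by drawing $l$ uniformly, setting $X=(i_l,j_l)$, drawing $T$ uniformly, and drawing $Y=\pm1$ with mean $c\gamma^{\bar r}c_l\Phi(T/\gamma-i_l-j_l)$. For small $c$, Assumption~\ref{ass:data}(1)--(2) holds, and $W(\pi)=c\gamma^{\bar r}H(\pi)/M$.

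Simulating the sample, running the learner and evaluating $H(\hat\pi)$ take time $k^{O(1)}2^{C_1\kappa_n}$ for a constant $C_1$. Choose the largest $n$ with $C_1\kappa_n\le c_*k/2$. Then $\kappa_n\asymp k$, so $R_n=o(\gamma^{\bar r})$. By Markov's inequality, $H(\hat\pi)\ge4\lambda\mathsf{MC}-o(k)$ with probability tending to one. Thus $H(\hat\pi)/(4\lambda)$ is within $\delta_*k$ of $\mathsf{MC}$, contradicting Assumption~\ref{ass:gap}.
\end{proof}

\section{Auxiliary Results}\label{sec:aux}

The kernel $K_J$ is the trigonometric polynomial of period $4$ whose convolution multiplies the $j$th Fourier coefficient by $\min\{1,(2-|j|/J)_+\}$. The following facts are consequences of the Jackson and Bernstein inequalities \citep{devore1993}.

\begin{lemma}\label{lm:kernel}
We have $\|K_J\|_1\lesssim1$, $\|K_J\|_\infty\lesssim J$ and $\|K_J\|_2^2\lesssim J$. A trigonometric polynomial $g$ of degree at most $2J$ satisfies $\|g'\|_p\lesssim J\|g\|_p$ for $p\in\{2,\infty\}$. If $g$ is periodic with bounded H\"older norm of order $r$, then $\|K_J*g-g\|_\infty\lesssim J^{-r}$ and $\|(K_J*g)''\|_\infty\lesssim J^{2-\bar r}$.
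\end{lemma}

The last bound follows by summing over dyadic bandwidths when $r<2$, and from $\|K_J\|_1\lesssim1$ when $r\ge2$.

\begin{lemma}\label{lm:cut}
Let integer variables $g_j$ range over intervals of polynomial length, subject to constraints $g_j-g_{j'}\ge c_{jj'}$. For arbitrary functions $w_j$, one minimum cut of polynomial size maximizes $\sum_jw_j(g_j)$ or detects infeasibility.
\end{lemma}

\begin{proof}
The objective is affine in the indicators $\mathbf 1\{g_j\ge v\}$. Every constraint, including the ordering of these indicators in $v$, either fixes indicators or is a family of implications between two of them. This is a maximum-weight closure problem, which \citet{picard1976} reduces to a minimum cut.
\end{proof}

\begin{lemma}[Theorem 2.7.5 and Lemma 3.4.2 in \citealp{vw1996}]\label{lm:bracket}
For any probability measure $P$, the monotone functions from $\mathbb R$ to $[0,1]$ satisfy $\log N_{[\,]}(\delta,L_2(P))\lesssim1/\delta$. If every function $g$ in a class has $Pg^2<\sigma^2$ and $\|g\|_\infty\le M$, then
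\[
\E\sup_g|(P_n-P)g|\lesssim\frac{I}{\sqrt n}+\frac{MI^2}{\sigma^2n},\qquad I\equiv\int_0^\sigma\sqrt{1+\log N_{[\,]}(\delta,L_2(P))}\,d\delta ,
\]
where $N_{[\,]}$ is the bracketing number of that class.
\end{lemma}

\end{document}
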